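# What can dynamic preference uncertainty explain?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Black–Scholes investor with CRRA utilities whose terminal risk aversion is set by a random factor. She uses a power function to aggregate certainty equivalents conditioned on the terminal value of that factor. We ask which bounded strategies are equilibria for *some* preference dynamics. The factor may be path-dependent and may contain independent noise. Factor and strategy depend on the stock only through a shock that has correlation $\rho$ with it, which is no restriction when $|\rho|=1$.

First, if risk aversion is bounded and stays on one side of the aggregator's, every equilibrium obeys inequalities that do not involve the factor's dynamics. For the logarithmic aggregator they include the Bansal–Lehmann entropy bound. Second, let $\rho\neq0$ and let risk aversion concentrate at a level different from the aggregator's. Then one explicit integral condition characterizes the deterministic glide paths that are uniform limits of equilibria. Third, take the logarithmic aggregator, any $\rho\ne0$, and risk aversion sufficiently concentrated near any level above one. Then, outside a terminal window of fixed length, every bounded strategy coincides with an exact equilibrium. The factors we construct are in general not scalar diffusions.

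## 1 Introduction

A theory of portfolio choice is informative to the extent that it rules strategies out. With known constant relative risk aversion (CRRA), the Black–Scholes model rules out everything except the fraction of Merton (1969). One would expect slight doubt about future risk aversion to enlarge this set only slightly.

De Gennaro Aquino, Desmettre, Havrylenko and Steffensen (2025), henceforth DDHS, model such doubt by an observable factor $Y$. The investor computes a certainty equivalent conditional on $Y_T$, with risk aversion $\gamma(Y_T)$, and averages these numbers through an outer utility. DDHS derive an extended HJB system for this time-inconsistent criterion and identify a preference-hedging demand. They explore its sign and size numerically when $Y$ is an arithmetic Brownian motion.

The dynamics of one's own future preferences are the least observable input of this model. We therefore ask what it predicts when those dynamics are left free. Let $\lambda>0$ be the market price of risk, $a$ the portfolio's risk exposure (stock fraction times volatility), and $\eta$ the relative risk aversion of the aggregator. Throughout, strategies are bounded. As for the equilibrium rules in the CRRA application of DDHS, strategies and preferences depend on the stock only through a shock that has correlation $\rho$ with it.

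Our first contribution is a restriction shared by all preference dynamics (Theorem 3.2). It requires risk aversion to be bounded and to stay on one side of $\eta$. It needs no Markov structure and no transition density.

Our second contribution is a complete answer for glide paths, that is, deterministic strategies (Theorem 3.5). Let $\rho\ne0$ and $\gamma_0\neq\eta$, and put $\gamma_\rho=\rho^2\eta+(1-\rho^2)\gamma_0$. A glide path is a uniform limit of equilibria, as risk aversion converges uniformly to $\gamma_0$, if and only if

$$
\int_t^T(\lambda-\gamma_\rho a_u)^2\,du\ \le\ \rho^4(\gamma_0-\eta)^2\int_t^Ta_u^2\,du\qquad\text{for all }t\in[0,T]. \tag{1.1}
$$

The same holds for random strategies whose total exposure and total variance are deterministic. If $|\rho|=1$, allowing risk aversion to range over the whole interval between $\eta$ and $\gamma_0$ adds no further limits in this class.

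Our third contribution is an "anything goes" theorem for the logarithmic aggregator used by DDHS (Theorem 4.2). For every $\rho\neq0$ and $\gamma_0>1$ there is a finite $T^*$ with the following property. Any strategy on $[0,T-T^*)$ is the beginning of an exact equilibrium in which risk aversion is as close to $\gamma_0$ as we please. This includes staying out of the market, and short-selling the stock against a positive premium. Both conditions on $(\rho,\gamma_0)$ are necessary.

In our constructions the map $\gamma$ can be strictly increasing, so that the investor conditions on her terminal risk aversion and on nothing else. They do use richer factors than the scalar diffusions of DDHS. The factor has stochastic volatility and independent noise, and in Theorem 4.2 also finitely many jumps. We do not claim that the constructed models have no other equilibria.

**Related literature.** Certainty equivalents are aggregated over a static random risk aversion by Desmettre and Steffensen (2023) and Balter and Schweizer (2024). Deterministic equilibria of the static problem are analyzed by Liang, Wang and Xia (2024) and Cheng, Liang, Wang and Xia (2025). Chen, Guan and Liang (2024) let risk aversion follow a Markov chain independent of the return shocks, and in a two-regime example find an equilibrium between two Merton fractions. With constant $\gamma$, the criterion has the smooth ambiguity form of Klibanoff, Marinacci and Mukerji (2005). Its equilibria under Gaussian drift priors are obtained by Guan, Liang and Xia (2025) and Guan, Guo and Xia (2027). All these papers fix the uncertainty and solve for the strategy.

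The converse question has a long history. For expected utility, see He and Huang (1994) and Cox, Hobson and Obłój (2014). For the identification of ambiguity attitudes from asset demand, see Polemarchakis, Selden and Song (2017). Theorem 4.2 is in the tradition of Debreu (1974) and Boldrin and Montrucchio (1986). Its closest relative is Kubler (2004), who shows that Kreps–Porteus preferences do not restrict portfolio choice unless the last period is observed. There the utility functions are free. Here they are fixed up to an arbitrarily small perturbation, and the work is done by the dependence between the preference state and the market.

Our verification argument uses the conditional densities of Jacod (1985), as does the change of measure in DDHS. The Gaussian identity behind (1.1) is a weighted form of the Hardy identity familiar from Jeulin and Yor (1979). The entropy bound for pricing kernels is due to Bansal and Lehmann (1997); see also Alvarez and Jermann (2005). That low-probability disasters generate entropy is stressed by Backus, Chernov and Martin (2011).

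**Structure of the paper.** Section 2 sets up the model. Section 3 derives the necessary condition, the verification results and the characterization. Section 4 treats the logarithmic aggregator, and Section 5 concludes. Proofs are in the Appendix.

## 2 Problem formulation

Fix $T>0$, $\rho\in[-1,1]$ and $\bar\rho=\sqrt{1-\rho^2}$. Let $\mathbb H=(\mathcal H_t)$ be a filtration satisfying the usual conditions, $B^1$ an $\mathbb H$-Brownian motion, and $B^2$ a Brownian motion independent of $\mathcal H_T$. The investor's filtration $\mathbb F=(\mathcal F_t)$ is the usual augmentation of the one generated by $\mathbb H$ and $B^2$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$.

The stock has drift $\mu_S$ and volatility $\sigma_S>0$, and is driven by $W=\rho B^1+\bar\rho B^2$. The interest rate is $r$, and $\lambda=(\mu_S-r)/\sigma_S>0$. A stock fraction $\pi$ has exposure $a=\sigma_S\pi$, and discounted wealth satisfies

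$$
d\ln X_t=\big(\lambda a_t-\tfrac12a_t^2\big)dt+a_t\,dW_t,\qquad X_0=1 .
$$

Discounting and normalizing initial wealth change the reward below only by an increasing affine map. We put $L_t=\ln(X_T/X_t)$.

**Definition 2.1.** A *strategy* is a bounded, right-continuous, $\mathbb H$-adapted process on $[0,T)$. A *deviation* is a bounded, right-continuous, $\mathbb F$-adapted process. A *preference model* is a real $\mathbb H$-adapted factor $Y$ together with a bounded Borel map $\gamma:\mathbb R\to(0,\infty)$. We write $\Gamma=\gamma(Y_T)$. When choosing a model or extending a strategy, we may enlarge $\mathbb H$ by randomness independent of $\mathcal F_T$.

Since $\mathbb H$ may contain any additional noise, the case $|\rho|=1$ places no restriction on how preferences and strategies depend on the market.

For $\alpha\in\mathbb R$, let $\psi_\alpha(x)=\int_0^xe^{\alpha z}dz$ and $\mathcal E^\alpha_t(\cdot)=\psi_\alpha^{-1}(\mathbb E_t[\psi_\alpha(\cdot)])$. Both are nondecreasing in $\alpha$, and

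$$
\psi_\alpha(x+z)=\psi_\alpha(x)+e^{\alpha x}\psi_\alpha(z). \tag{2.1}
$$

The CRRA utility with risk aversion $\gamma$ is $\psi_{1-\gamma}\circ\ln$. The aggregator is $\psi_{1-\eta}\circ\ln$, with $\eta\ge0$. Set

$$
p=1-\eta,\qquad s=1-\Gamma,\qquad \mathcal G_t=\mathcal F_t\vee\sigma(Y_T).
$$

The logarithm of the conditional certainty equivalent and the reward are

$$
c_t=\psi_s^{-1}\big(\mathbb E[\psi_s(\ln X_T)\,|\,\mathcal G_t]\big),\qquad J_t(a)=\mathbb E_t[\psi_p(c_t)]. \tag{2.2}
$$

**Definition 2.2 (Equilibrium; cf. Hu, Jin and Zhou, 2012).** A strategy $a$ is an *equilibrium* if, for every $t<T$ and every deviation $b$,

$$
\delta^{-1}\big(J_t(a+b\mathbf 1_{[t,t+\delta)})-J_t(a)\big)^+\to0\quad\text{in probability as }\delta\downarrow0 .
$$

**Remark 2.3.** If $Y$ is a scalar diffusion driven by $B^1$ and $a=a(t,Y_t)$, then (2.2) is the reward functional of DDHS with CRRA utilities and a power aggregator. Our necessary conditions use only constant deviations. They therefore apply to bounded rules $a(t,y)$ that are equilibria in the sense of DDHS, provided $\gamma$ meets the stated range conditions. The unbounded map $\gamma(y)=e^y$ of their numerical example is not covered.

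**Definition 2.4.** A strategy $a$ is *realizable at* $\gamma_0>0$ if there is $\varepsilon\in(0,\gamma_0)$ with the following property. For every Borel map $\gamma:\mathbb R\to[\gamma_0-\varepsilon,\gamma_0+\varepsilon]$ there is a factor $Y$ such that $a$ is an equilibrium, and $Y_T$ has a strictly positive density given $\mathcal F_t$ for every $t<T$.

With a strictly increasing $\gamma$, we have $\sigma(Y_T)=\sigma(\Gamma)$, and risk aversion remains uncertain until $T$.

**Definition 2.5.** A strategy has a *fixed budget* if $\int_0^Ta_u\,du$ and $\int_0^Ta_u^2\,du$ are deterministic.

Every glide path has a fixed budget. For a fixed-budget strategy, the integral over $[t,T]$ of any quadratic polynomial in $a$ is $\mathcal H_t$-measurable.

## 3 Characterization of equilibrium controls

### 3.1 Preliminary definitions and the first-order condition

For a strategy $a$, define

$$
d\widetilde W_u=dW_u+(\lambda-a_u)\,du,\qquad Z_t=e^{s(\ln X_T-c_t)},\qquad \xi_t=e^{pc_t}Z_t .
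$$

Then $\mathbb E[Z_t|\mathcal G_t]=1$, and $\xi_t$ is the marginal value of log wealth for the investor at time $t$.

**Lemma 3.1.** *Fix $t<T$ and a deviation $b$, and let $\Delta=\int_t^{t+\delta}b\,d\widetilde W-\frac12\int_t^{t+\delta}b^2du$. Then, with a remainder in $L^1$,*

$$
J_t(a+b\mathbf 1_{[t,t+\delta)})-J_t(a)=\mathbb E_t\Big[\xi_t\big(\Delta+\tfrac s2\Delta^2\big)+\tfrac{p-s}2e^{pc_t}\,\mathbb E[Z_t\Delta|\mathcal G_t]^2\Big]+O(\delta^{3/2}). \tag{3.1}
$$

*If $a$ is an equilibrium, then*

$$
\delta^{-1}\mathbb E_t\big[\xi_t(\widetilde W_{t+\delta}-\widetilde W_t)\big]\to0\quad\text{in probability.} \tag{3.2}
$$

*Proof.* See Appendix A.1.

### 3.2 A restriction shared by all preference dynamics

Suppose that $\Gamma$ takes values in the closed interval with endpoints $\eta$ and $\gamma_*$, where $\gamma_*>0$ and $\gamma_*\ne\eta$. Put $s_*=1-\gamma_*$, $\varsigma=\operatorname{sgn}(\gamma_*-\eta)$ and $\varepsilon_*=\|\Gamma-\gamma_*\|_\infty$. For deviations $b,b'$, define $D$ by $D_0=0$ and

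$$
dD=b\,d\widetilde W+b'(dB^2-s_*\bar\rho a\,du)+\varsigma\varepsilon_*\bar\rho|ab'|\,du-\tfrac{s_*}2\big(\rho^2b^2+(\bar\rho b+b')^2\big)du . \tag{3.3}
$$

**Theorem 3.2.** *Under this range condition, every equilibrium $a$ satisfies, for all deviations $b,b'$ and all $t$,*

$$
\varsigma\,\mathcal E_t^{1-\gamma_*}(L_t)\ \le\ \varsigma\,\mathcal E_t^{1-\eta}(L_t+D_T-D_t). \tag{3.4}
$$

*Proof.* See Appendix A.2.

For $b'=0$, the variable $L_t+D_T-D_t$ is the log return of $a+b$ plus $\frac{\gamma_*}2\int_t^Tb^2du$. Thus (3.4) compares ordinary certainty equivalents of two portfolios, with no conditioning on the preference state.

### 3.3 Verification results

Enlarge $\mathbb H$ by a Brownian motion $B^3$ and by $N\ge0$ *lotteries* $\zeta_1,\dots,\zeta_N$, independent of each other and of everything else. The lottery $\zeta_j$ has moments of all orders and is revealed at a fixed date $t_j$, with $0<t_1<\dots<t_N<T$. Its *outcome* is $i_j=\mathbf 1\{\zeta_j>\beta_j\}$ for a constant $\beta_j$. We call $(i_1,\dots,i_N)$ the *scenario*. Consider factors

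$$
Y_t=y_0+\int_0^t(f\,dB^1+g\,dB^3)+\sum_{t_j\le t}\Xi_j . \tag{3.5}
$$

Here $\Xi_j$ is an affine function of $\zeta_j$ whose coefficients depend only on $i_1,\dots,i_j$. The processes $f,g$ are $\mathbb H$-adapted, right-continuous and bounded on compact subintervals of $[0,T)$. Put

$$
n_t=\int_t^T\!\big(\lambda a-\tfrac12a^2\big)du,\quad A_t=\int_t^T\!a^2du,\quad m_t=\rho\int_t^T\!af\,du,\quad S_t=\int_t^T\!(f^2+g^2)du,
$$

and assume:

**(G)** The totals $n_0,A_0,m_0,S_0$ are finite functions of the scenario, and for each $t<T$ the variable $S_t$ is bounded away from zero.

With $\phi(\cdot\,;S)$ the centered normal density of variance $S$, define

$$
q_t^\alpha(\bar y)=X_t^\alpha\,\mathbb E_t\Big[e^{\alpha n_t+\alpha^2A_t/2}\,\phi\Big(\bar y-Y_t-\sum_{t_j>t}\Xi_j-\alpha m_t;\,S_t\Big)\Big],\qquad I_t^\alpha=-\partial_{\bar y}\ln q^\alpha_t . \tag{3.6}
$$

By (G), this expectation averages only over the unrevealed lotteries.

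**Lemma 3.3 (Verification).** *Assume (G). Then $q_t^\alpha$ is the density of the measure $\mathbb E_t[X_T^\alpha;\,Y_T\in d\bar y]$. The strategy $a$ is an equilibrium if, for every $t<T$,*

$$
\mathbb E_t\Big[e^{pc_t}\big(\lambda-\Gamma a_t+\rho f_tI_t^{s}(Y_T)\big)\Big]=0 . \tag{3.7}
$$

*Proof.* See Appendix A.3.

We use (3.7) as an equation for the factor loading $f_t$, with the strategy given. The difficulty is that $m_t$ and $S_t$ depend on future loadings. We will treat them as state variables and use $g$ to bring both to zero exactly at $T$.

For the rest of this section, fix $\rho\neq0$ and $\gamma_0>0$ with $\gamma_0\ne\eta$. Define

$$
K_0(a)=\frac{\gamma_0a-\lambda}{\gamma_0-\eta},\qquad F(a)=2aK_0(a)-\frac{K_0(a)^2}{\rho^2}=\rho^2a^2-\frac{(\lambda-\gamma_\rho a)^2}{\rho^2(\gamma_0-\eta)^2}. \tag{3.8}
$$

Condition (1.1) says that $\int_t^TF(a_u)\,du\ge0$ for all $t$.

**Proposition 3.4.** *Given $C_0,\varepsilon_0>0$, there is $\varepsilon>0$ such that the following holds. Let $\tau<T$, with no lottery after $\tau$. Suppose that:*

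- *$a$ is a strategy with $|a|\le C_0$ on $[\tau,T)$, and $\int_\tau^Ta\,du$ and $\int_\tau^Ta^2du$ are deterministic;*
- *$\nu\ge\varepsilon_0$ is $\mathcal H_\tau$-measurable, and $h_t:=\int_t^T(F(a_u)-\nu)\,du\ge\varepsilon_0(T-t)$ on $[\tau,T]$;*
- *$Y_\tau$ and $\bar m$ are $\mathcal H_\tau$-measurable, with $\bar m$ between two positive constants;*
- *$\gamma$ is Borel and $|\gamma-\gamma_0|\le\varepsilon$.*

*Then there are loadings $f,g$ on $[\tau,T)$ such that $m_\tau=\bar m$ and $S_\tau=\bar m^2/h_\tau$, each $S_t$ with $t<T$ is bounded away from zero, and (3.7) holds on $[\tau,T)$.*

*Proof.* See Appendix A.4.

### 3.4 The attainable fixed-budget strategies

**Theorem 3.5.** *Let $\rho\ne0$, $\eta\ge0$, $\gamma_0>0$ and $\gamma_0\neq\eta$. For a fixed-budget strategy $a$, the following are equivalent, with limits taken in the supremum norm:*

1. *Condition (1.1) holds almost surely.*
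2. *$a$ is a limit of strategies realizable at $\gamma_0$.*
3. *$a$ is a limit of equilibria of preference models with $\|\Gamma_n-\gamma_0\|_\infty\to0$.*

*If $|\rho|=1$, they are also equivalent to:*

4. *$a$ is a limit of equilibria of preference models with each $\Gamma_n$ between $\eta$ and $\gamma_0$.*

*The equilibria in statements 3 and 4 need not have fixed budgets. Moreover, if for some $\varepsilon_0>0$*

$$
\int_t^TF(a_u)\,du\ge2\varepsilon_0(T-t)\qquad\text{for all }t, \tag{3.9}
$$

*then $a$ itself is realizable at $\gamma_0$, by a continuous martingale $Y$ with $Y_T$ standard normal.*

*Proof.* See Appendix A.5.

**Corollary 3.6.** *Suppose that $2\rho^2(\gamma_0-\eta)>\gamma_0$. For every $T^*\in(0,T)$, every strategy on $[0,T-T^*)$ extends to a strategy realizable at $\gamma_0$.*

*Proof.* See Appendix A.6.

**Remark 3.7.** For a glide path, the pair $(Y,m)$ built in Appendix A.4 is a two-dimensional diffusion.

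When $\gamma\equiv\gamma_0$, a scalar factor often suffices. Suppose $\gamma_\rho>0$. Let $a$ be a continuous glide path that never equals $\lambda/\gamma_0$, equals $\lambda/\gamma_\rho$ near $T$, and satisfies (1.1) strictly for $t<T$. With $\nu=0$, equations (A.5) give $g=0$ and a deterministic, continuous, nonvanishing $f$. Near $T$, $m_t$ is proportional to $T-t$ and $f$ is constant. By Lemma 3.3, $a$ is an equilibrium for the factor $dY=f(t)\,dB^1$, which has the form used by DDHS. The constant strategy $\lambda/\gamma_\rho$ corresponds to a Brownian factor.

## 4 Application: the logarithmic aggregator

### 4.1 The entropy bound and the range of equilibrium behavior

In this section $\eta=1$.

**Corollary 4.1.** *Let $\Gamma$ lie between $1$ and $\gamma_*$, where $\gamma_*>0$ and $\gamma_*\ne1$. Every equilibrium satisfies*

$$
-\mathbb E_t\Big[\ln\frac{e^{-\gamma_*L_t}}{\mathbb E_t[e^{(1-\gamma_*)L_t}]}\Big]\ \ge\ \tfrac12\lambda^2(T-t). \tag{4.1}
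$$

*If $\gamma_*<1$, it also satisfies*

$$
\mathbb E_t\int_t^T(a_u-\lambda)^2du\ \le\ \Big(\frac\lambda{\gamma_*}-\lambda\Big)^2(T-t). \tag{4.2}
$$

*Proof.* See Appendix A.6.

The fraction in (4.1) is the normalized marginal utility of an investor with risk aversion $\gamma_*$. Under her Merton strategy it equals the pricing kernel, and (4.1) is an equality. Under preference uncertainty it need not price the assets, but it still obeys the entropy bound satisfied by pricing kernels.

For risk aversion below one, (4.2) limits the size of every equilibrium. Above one, the picture changes completely.

**Theorem 4.2 (Anything goes).** *Let $\eta=1$, $\rho\neq0$ and $\gamma_0>1$. There is $T^*<\infty$, depending only on $(\lambda,\rho,\gamma_0)$, such that for every $T>T^*$, every strategy on $[0,T-T^*)$ extends to a strategy realizable at $\gamma_0$.*

*If instead $\rho=0$ or $0<\gamma_0\le1$, this extension property fails for all $0<T^*<T$.*

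*Proof.* See Appendix A.7.

### 4.2 Interpretation

Conditioning on $Y_T$ splits return risk in two. The part that $Y_T$ explains is evaluated by the aggregator, and the rest by the inner utility. This split depends on the information in $Y_T$, and that information does not shrink when the range of an injective $\gamma$ does. This is why the hedging demand can survive as preference uncertainty vanishes.

For fixed-budget strategies, (3.8) gives the sign of that demand. Under (1.1), for any aggregator, $\int_t^Ta_u(a_u-\lambda/\gamma_0)\,du$ is zero or has the sign of $\gamma_0-\eta$. The sign of $\rho$ plays no role.

As for its size, take the parameters of DDHS: $(r,\mu_S,\sigma_S,\rho)=(0.02,0.07,0.2,0.6)$, $\gamma_0=2$ and $\eta=1$. A constant strategy satisfies (1.1) exactly when $\lambda/a\in[1.28,2]$. The corresponding stock fractions run from Merton's $62.5\%$ to about $97.7\%$. With $|\rho|=1$, condition (1.1) says only that the average stock fraction over every remaining period is at least $62.5\%$.

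Theorem 4.2 rests on a second mechanism. The room for departing from Merton's rule today is the gap between the true and the marginal-utility-weighted forecasts of $Y_T$. A small chance that a later self takes very high leverage distorts marginal utility strongly, and so widens this gap. Her leverage is in turn an equilibrium action because of the gap left by the selves after her. Once the gap exceeds a critical size, each such round increases it, and the rounds can be arbitrarily short. The terminal window is needed mainly to reach the critical size. The $T^*$ and the leverage produced by the proof can be very large, and we do not offer them as a calibration.

## 5 Conclusion

We have studied which bounded strategies are equilibria under CRRA preference uncertainty when the preference dynamics are unknown. For glide paths and vanishing uncertainty, with $\rho\ne0$ and $\gamma_0\neq\eta$, the answer is condition (1.1). For the logarithmic aggregator with $\rho\ne0$ and $\gamma_0>1$, nothing is excluded outside a terminal window. A tight range for future risk aversion is therefore not enough to obtain investment advice from this criterion. One must also specify what the terminal preference state reveals about returns.

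We leave open whether Theorem 4.2 holds for scalar diffusion factors, and how to characterize strategies without a fixed budget on the whole horizon.

## References

Alvarez, F. and Jermann, U. J. (2005). Using asset prices to measure the persistence of the marginal utility of wealth. *Econometrica* 73, 1977–2016.

Backus, D., Chernov, M. and Martin, I. (2011). Disasters implied by equity index options. *Journal of Finance* 66, 1969–2012.

Balter, A. G. and Schweizer, N. (2024). Robust decisions for heterogeneous agents via certainty equivalents. *European Journal of Operational Research* 317.

Bansal, R. and Lehmann, B. N. (1997). Growth-optimal portfolio restrictions on asset pricing models. *Macroeconomic Dynamics* 1, 333–354.

Boldrin, M. and Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. *Journal of Economic Theory* 40, 26–39.

Chen, X., Guan, G. and Liang, Z. (2024). Equilibrium portfolio selection under beliefs-dependent utilities. arXiv:2410.16621.

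Cheng, W., Liang, Z., Wang, S. and Xia, J. (2025). Equilibrium investment with random risk aversion: (non-)uniqueness, optimality, and comparative statics. arXiv:2512.00830.

Cox, A. M. G., Hobson, D. and Obłój, J. (2014). Utility theory front to back: inferring utility from agents' choices. *International Journal of Theoretical and Applied Finance* 17.

Debreu, G. (1974). Excess demand functions. *Journal of Mathematical Economics* 1, 15–21.

De Gennaro Aquino, L., Desmettre, S., Havrylenko, Y. and Steffensen, M. (2025). Equilibrium investment under dynamic preference uncertainty. arXiv:2512.21149.

Desmettre, S. and Steffensen, M. (2023). Equilibrium investment with random risk aversion. *Mathematical Finance* 33, 946–975.

Guan, G., Guo, Z. and Xia, J. (2027). Equilibrium portfolio selection for smooth ambiguity preferences with CRRA utilities. arXiv:2612.47724.

Guan, G., Liang, Z. and Xia, J. (2025). Equilibrium portfolio selection for smooth ambiguity preferences. *Mathematics of Operations Research*; arXiv:2302.08181.

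He, H. and Huang, C.-F. (1994). Consumption-portfolio policies: an inverse optimal problem. *Journal of Economic Theory* 62, 257–293.

Hu, Y., Jin, H. and Zhou, X. Y. (2012). Time-inconsistent stochastic linear-quadratic control. *SIAM Journal on Control and Optimization* 50, 1548–1572.

Jacod, J. (1985). Grossissement initial, hypothèse (H′) et théorème de Girsanov. *Lecture Notes in Mathematics* 1118, 15–35.

Jeulin, T. and Yor, M. (1979). Inégalité de Hardy, semimartingales, et faux-amis. *Lecture Notes in Mathematics* 721, 332–359.

Klibanoff, P., Marinacci, M. and Mukerji, S. (2005). A smooth model of decision making under ambiguity. *Econometrica* 73, 1849–1892.

Kubler, F. (2004). Is intertemporal choice theory testable? *Journal of Mathematical Economics* 40, 177–189.

Liang, Z., Wang, S. and Xia, J. (2024). An integral equation in portfolio selection with time-inconsistent preferences. arXiv:2412.02446.

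Merton, R. C. (1969). Lifetime portfolio selection under uncertainty: the continuous-time case. *Review of Economics and Statistics* 51, 247–257.

Polemarchakis, H., Selden, L. and Song, X. (2017). The identification of attitudes towards ambiguity and risk from asset demand. CRETA Discussion Paper 28, University of Warwick.

## Appendix A: Proofs

The letter $C$ denotes a deterministic constant that may change from line to line.

### A.1 Proof of Lemma 3.1

The deviation adds $\Delta$ to $\ln X_T$. For $\vartheta\in[0,1]$, define $c(\vartheta)$ like $c_t$, with $\ln X_T+\vartheta\Delta$ in place of $\ln X_T$. Let $k_j$ be the $j$th cumulant of $\Delta$ under the $\mathcal G_t$-conditional law with density $e^{s(\ln X_T+\vartheta\Delta-c(\vartheta))}$. Then $c'=k_1$, $c''=sk_2$ and $c'''=s^2k_3$.

Since $a,b,s$ are bounded, $X_T^{\pm1}$ and $e^{\pm\Delta}$ have moments of all orders, uniformly in $\delta$. By Jensen's inequality so does $e^{\pm c(\vartheta)}$, uniformly in $\vartheta$. Also $\|\Delta\|_{L^j}=O(\sqrt\delta)$ for every $j$. By Hölder's inequality, the third derivative of $\psi_p(c(\vartheta))$ is $O(\delta^{3/2})$ in $L^1$. Its first two derivatives are $e^{pc}k_1$ and $e^{pc}(pk_1^2+sk_2)$. Taylor's formula gives (3.1).

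Let $\Theta_\delta$ be the expression in (3.2). For a constant $b$ with $|b|\le1$, the left side of (3.1) divided by $\delta$ equals $b\Theta_\delta$ plus a term of $L^1$-norm at most $C(b^2+\sqrt\delta)$. Applying the equilibrium property to $\pm b$ gives, for $x>0$,

$$
\limsup_{\delta\downarrow0}\mathbb P(|\Theta_\delta|>x)\le C|b|/x .
$$

Letting $b\to0$ proves (3.2). ∎

### A.2 Proof of Theorem 3.2

Every deviation is an $L^2(du\otimes d\mathbb P)$-limit of uniformly bounded adapted step processes on deterministic grids. Inequality (3.4) passes to such limits, since all exponential moments stay bounded. So assume that $b$ is such a step process.

Let $\varsigma=1$, so that $s_*\le s\le p$. Put $V_t=\mathcal E_t^p(c_t)$ and note that $V_T=\ln X_T$. Monotonicity in the exponent and the tower property give $\mathcal E_t^{s_*}(\ln X_T)\le V_t$. It remains to show that

$$
V_t\le\mathcal E_t^p(\ln X_T+D_T-D_t). \tag{A.1}
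$$

*Step 1: a one-period inequality.* Let $x=c_{t+\delta}-c_t$ and $z=D_{t+\delta}-D_t$. Then $\mathbb E[\psi_s(x)|\mathcal G_t]=0$ and $e^{sx}=\mathbb E[Z_t|\mathcal G_{t+\delta}]$. By (2.1),

$$
\psi_p(c_{t+\delta}+z)-\psi_p(c_t)=e^{pc_t}\psi_p(x+z)\ge e^{pc_t}\psi_s(x+z)\ge e^{pc_t}\big(\psi_s(x)+e^{sx}\psi_{s_*}(z)\big).
$$

Put $v=V_{t+\delta}-V_t$. Taking conditional expectations gives

$$
e^{pV_t}\,\psi_p\big(\mathcal E_t^p(v+z)\big)\ge\mathbb E_t[\xi_t\psi_{s_*}(z)]. \tag{A.2}
$$

The same computation with $z=0$ gives $\mathcal E^p_t(v)\ge0$.

*Step 2: the right side of (A.2).* Put $H_u=e^{s_*(D_u-D_t)}$. The last term of (3.3) is $-\frac{s_*}{2}d\langle D\rangle$, so Itô's formula yields

$$
\psi_{s_*}(z)=\int_t^{t+\delta}Hb\,d\widetilde W+\int_t^{t+\delta}H\big(b'(dB^2-s_*\bar\rho a\,du)+\varepsilon_*\bar\rho|ab'|\,du\big). \tag{A.3}
$$

Given $\mathcal H_T\vee\mathcal F_t$, the variable $\xi_t$ is a constant times the stochastic exponential of $s\bar\rho\int_t^\cdot a\,dB^2$ at time $T$. Under this weight, $B^2$ has drift $s\bar\rho a$. Since $|s-s_*|\le\varepsilon_*$, the second integral in (A.3) contributes a nonnegative amount to (A.2).

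For small $\delta$, the first integral equals

$$
b_t(\widetilde W_{t+\delta}-\widetilde W_t)+b_t\int_t^{t+\delta}(H-1)(\lambda-a)\,du+b_t\int_t^{t+\delta}(H-1)\,dW .
$$

The first term contributes $o(\delta)$ in probability by (3.2). The second contributes $O(\delta^{3/2})$ in $L^1$. The third is $\mathcal F_{t+\delta}$-measurable, has zero conditional mean, and is $O(\delta)$ in $L^2$. Against it, $\xi_t$ may be replaced by $\mathbb E_{t+\delta}\xi_t-\mathbb E_t\xi_t$, which tends to zero in $L^2$ by right-continuity of $\mathbb F$. Hence the negative part of $\mathcal E_t^p(v+z)$ is $o(\delta)$ in probability.

*Step 3: integration in time.* Take $p'>p$, with $pp'>0$ if $p\neq0$. Then

$$
\mathcal E_t^{p'}(v+z)\ge\mathcal E_t^p(v)-\mathcal E_t^{\alpha}(-z)\ge-C\delta .
$$

For $p\ne0$ the first inequality is Hölder's, with $1/\alpha=1/p-1/p'$. For $p=0$ it is Jensen's, with $\alpha=0$. The second holds because $D$ has bounded coefficients. Since also $\mathcal E^{p'}_t\ge\mathcal E^p_t$, the negative part of $\delta^{-1}\mathcal E_t^{p'}(v+z)$ is bounded by $C$ and tends to zero in probability. This is true at every date $t<T$.

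Fix $t$ and $E\in\mathcal F_t$, and let $\chi(u)=\mathbb E[\mathbf 1_E\psi_{p'}(V_u+D_u)]$ for $u\in[t,T]$. The uniform bound shows that $\chi(u)+Cu$ is nondecreasing for some $C$. By dominated convergence, the lower right derivative of $\chi$ is nonnegative on $[t,T)$. Lebesgue's theorem on monotone functions gives $\chi(T)-\chi(t)\ge\int_t^T\chi'\,du\ge0$. As $E$ is arbitrary, (A.1) holds with $p'$ in place of $p$. Now let $p'\downarrow p$.

If $\varsigma=-1$, then $p\le s\le s_*$, and the inequalities in Steps 1 and 2, as well as the initial bound on $V_t$, are reversed. In Step 3 take $p'<p$ and use $\mathcal E_t^{p'}(v+z)\le\mathcal E_t^p(v)+\mathcal E_t^\alpha(z)$, with $1/\alpha=1/p'-1/p$, or $\alpha=0$ if $p=0$. ∎

### A.3 Proof of Lemma 3.3

*The density.* The processes $B^1,B^2,B^3$ remain Brownian motions when all lotteries are added to $\mathcal F_0$. In that filtration, (G) makes the brackets of $\int a\,dW$ and $\int(f\,dB^1+g\,dB^3)$ over $[t,T]$ known at time $t$. Their complex stochastic exponentials are bounded martingales. So, given $\mathcal F_t$ and the lotteries, the pair $(L_t,\ Y_T-Y_t-\sum_{t_j>t}\Xi_j)$ is Gaussian with mean $(n_t,0)$, variances $A_t,S_t$ and covariance $m_t$. This proves the first claim.

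*Derivative bounds.* With $x=\bar y-Y_t$, the function $q_t^\alpha/X_t^\alpha$ is a finite sum over scenarios,

$$
q(x)=\sum_ie^{\ell_i}\int\phi(x-z-\mu_i;S_i)\,\Pi_i(dz).
$$

The nonzero finite measures $\Pi_i$ come from a fixed finite list. For bounded $\alpha$ and $t\le T'<T$, the parameters $(\ell_i,\mu_i,S_i)$ lie in a compact set on which $S_i>0$. Uniformly on such a set,

$$
\text{each derivative of }\ln q\text{ in }(x,\ell_i,\mu_i,S_i)\text{ is bounded by a polynomial in }|x|. \tag{A.4}
$$

Indeed, such a derivative is a polynomial in averages of polynomials in $x-z$, taken under the normalized integrand. We have $q(x)\ge C^{-1}e^{-Cx^2}$. For large $C'$, the Gaussian factor therefore makes the contribution of $\{|z|>C'(1+|x|)\}$ to these averages bounded. On the complement the polynomial bound is immediate.

*The equilibrium property.* Fix $t$ and $t'\in(t,T)$ with no lottery in $(t,t']$. For fixed values of the unrevealed lotteries, Itô's formula shows that $X_u^\alpha$ times the integrand in (3.6) is a local martingale in $u\in[t,t']$. It is dominated by $CX_u^\alpha$. Thus $q^\alpha_u(\bar y)$ is a positive martingale, and

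$$
d\langle\ln q^\alpha(\bar y),W\rangle_u=\big(\alpha a_u+\rho f_uI_u^\alpha(\bar y)\big)du .
$$

By Bayes' rule, for bounded $\mathcal F_{t'}$-measurable $U$,

$$
\mathbb E[Z_tU|\mathcal G_t]=\frac{\mathbb E_t[U\,q_{t'}^\alpha(\bar y)]}{q_t^\alpha(\bar y)}\bigg|_{(\alpha,\bar y)=(s,Y_T)} .
$$

By Girsanov's theorem, under this conditional law $W$ is a Brownian motion with drift $\iota_u=sa_u+\rho f_uI_u^s(Y_T)$. The drift is right-continuous, and by (A.4) its supremum over $[t,t']$ has moments of all orders. Hence, in every $L^j$ with $j<\infty$,

$$
\delta^{-1}\mathbb E[Z_t\Delta|\mathcal G_t]\to b_t(\iota_t+\lambda-a_t)-\tfrac12b_t^2,\qquad\delta^{-1}\mathbb E[Z_t\Delta^2|\mathcal G_t]\to b_t^2 .
$$

By (3.1) and (3.7), $\delta^{-1}\big(J_t(a+b\mathbf 1_{[t,t+\delta)})-J_t(a)\big)$ converges in $L^1$ to $-\frac12b_t^2\,\mathbb E_t[e^{pc_t}\Gamma]\le0$. ∎

### A.4 Proof of Proposition 3.4

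The processes $A_t$ and $h_t$ are $\mathbb H$-adapted and bounded by $C(T-t)$. For $y\in\mathbb R$ and $m>0$, consider the probability density in $\bar y$ proportional to

$$
\exp\big(-\tfrac p2(\gamma(\bar y)-\gamma_0)(A_t-h_t)\big)\,\phi\big(\bar y-y-pm;\ m^2/h_t\big).
$$

Let $\tilde\gamma$ and $\tilde x$ be the means of $\gamma(\bar y)$ and $(\bar y-y-pm)/m$ under it. The exponential factor is $1+O(\varepsilon(T-t))$. Therefore $|\tilde\gamma-\gamma_0|\le\varepsilon$ and $|\tilde x|\le C\varepsilon(T-t)/\sqrt{h_t}\le C\varepsilon$. Define

$$
K=\frac{\tilde\gamma a_t-\lambda}{\tilde\gamma-\eta+\tilde x},\qquad R=2a_tK-\frac{K^2}{\rho^2}-F(a_t)+\nu .
$$

For small $\varepsilon$ we have $|K-K_0(a_t)|\le C\varepsilon$. By (3.8), we may then choose $\varepsilon$ so that $R\ge\varepsilon_0/2$ everywhere. Starting from $(Y_\tau,\bar m)$, solve

$$
dY=f\,dB^1+g\,dB^3,\qquad dm=-\rho af\,dt,\qquad f=\frac{Km}{\rho h},\qquad g=\frac{m\sqrt R}{h}. \tag{A.5}
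$$

On $[\tau,T']$ with $T'<T$, the derivative $d\ln m/dt=-aK/h$ is bounded, so $m$ stays between two positive constants. On that range the coefficients are bounded and Lipschitz in $(y,m)$, because differentiation never acts on $\gamma$. So (A.5) has a unique solution on $[\tau,T)$.

Put $S=m^2/h$. Since $\dot h=\nu-F(a)$,

$$
\dot S=-\frac{m^2}{h^2}(2aK+\dot h)=-\frac{m^2}{h^2}\Big(R+\frac{K^2}{\rho^2}\Big)=-(f^2+g^2).
$$

In particular, $\dot S/S\le-R/h\le-\varepsilon_0/(C(T-t))$. Thus $S_t\to0$ and $m_t=\sqrt{S_th_t}\to0$ as $t\uparrow T$. It follows that $m_t$ and $S_t$ are the tail integrals of Section 3.3.

The brackets over $[t,T]$ are therefore known at $t$, and the Gaussian law in Appendix A.3 gives

$$
c_t=\ln X_t+n_t+\frac{m_t}{S_t}(Y_T-Y_t)+\frac s2(A_t-h_t),\qquad I_t^s(Y_T)=\frac{Y_T-Y_t-sm_t}{S_t}.
$$

Weighting the conditional law of $Y_T$ by $e^{pc_t}$ produces exactly the density introduced at the start. Since $\rho fm/S=K$ and $p-s=\Gamma-\eta$, equation (3.7) reads $\lambda-\tilde\gamma a_t+K(\tilde\gamma-\eta+\tilde x)=0$. This holds by the definition of $K$. ∎

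### A.5 Proof of Theorem 3.5

*Exact realization.* Under (3.9), apply Proposition 3.4 with $\tau=0$, $\nu=\varepsilon_0$, $Y_0=0$ and $\bar m=\sqrt{h_0}$. Then $S_0=1$, so (G) holds with $N=0$ and $Y_T$ is standard normal. Lemma 3.3 shows that $a$ is realizable.

*1 implies 2.* The function $F$ is a polynomial of degree at most two, with $F(0)<0$. If it is convex, put $a^n=(1+\frac1n)a$. Then

$$
F(a^n)\ge(1+\tfrac1n)F(a)-\tfrac1nF(0).
$$

Otherwise $F$ is concave and $\gamma_\rho>0$. Put $a_*=\lambda/\gamma_\rho$ and $a^n=(1-\frac1n)a+\frac1na_*$. Then

$$
F(a^n)\ge(1-\tfrac1n)F(a)+\tfrac1n\rho^2a_*^2 .
$$

In both cases $a^n$ has a fixed budget, satisfies (3.9), and converges uniformly to $a$.

*2 implies 3 and 4.* This follows from Definition 2.4.

*3 implies 1.* Let $a^n\to a$ be the equilibria, and let $\varsigma=\operatorname{sgn}(\gamma_0-\eta)$. For large $n$, Theorem 3.2 applies to $a^n$ with $\gamma_*=\gamma_0+\varsigma\|\Gamma_n-\gamma_0\|_\infty$, and $\varepsilon_*\to0$. Choose

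$$
b=\frac{\gamma_\rho a-\lambda}{\rho^2(\gamma_0-\eta)},\qquad b'=-\bar\rho(a+b).
$$

All drift and diffusion coefficients in (3.4) are uniformly bounded and converge uniformly. Replacing $(a^n,\gamma_*,\varepsilon_*)$ by $(a,\gamma_0,0)$ therefore changes each side by at most a deterministic $o(1)$.

After this replacement, all drifts and brackets are quadratic polynomials in $a$. As $a$ has a fixed budget, $L_t$ and $L_t+D_T-D_t$ are conditionally Gaussian, with martingale parts $\int_t^T a\,dW$ and $\rho\int_t^T(a+b)\,dB^1$. Using $\mathcal E^\alpha=\text{mean}+\frac\alpha2\,\text{variance}$, we find

$$
\mathcal E_t^{1-\eta}(L_t+D_T-D_t)-\mathcal E_t^{1-\gamma_0}(L_t)=\int_t^T\Big(\frac{\rho^2(\gamma_0-\eta)}2(a^2+b^2)+b(\lambda-\gamma_\rho a)\Big)du=\frac{\gamma_0-\eta}2\int_t^TF(a)\,du .
$$

So (3.4) gives (1.1) almost surely for each $t$, and then for all $t$ by continuity.

*4 implies 1 when $|\rho|=1$.* Use the same argument with $\gamma_*=\gamma_0$. The term containing $\varepsilon_*$ vanishes because $\bar\rho=0$. ∎

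### A.6 Proofs of Corollaries 3.6 and 4.1

*Corollary 3.6.* The hypothesis says that $\rho^2(\gamma_0-\eta)>\gamma_\rho\ge0$, so $F$ has a positive leading coefficient. Let $\bar a=-\frac1{T^*}\int_0^{T-T^*}a\,du$. Continue $a$ by $\bar a+x$ on the first half of $[T-T^*,T)$ and by $\bar a-x$ on the second half. Choose $x\ge0$ so that $\int_0^Ta^2du$ equals a large constant.

The extension has a fixed budget. By increasing the constant, we make $F(a)$ uniformly as large as we wish on the terminal window, while it is unchanged and bounded before it. Then (3.9) holds, and Theorem 3.5 applies. ∎

*Corollary 4.1.* In Theorem 3.2, take $b=(a-\lambda)/(\gamma_*-1)$ and $b'=0$. With $P_t=\mathbb E_t\int_t^T(a-\lambda)^2du$, we have $\mathbb E_t[D_T-D_t]=-P_t/(2(\gamma_*-1))$. Multiplying (3.4) by $|\gamma_*-1|$ gives

$$
\ln\mathbb E_t[e^{(1-\gamma_*)L_t}]+(\gamma_*-1)\,\mathbb E_tL_t\ge\tfrac12P_t .
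$$

Since $\mathbb E_tL_t=\frac12\lambda^2(T-t)-\frac12P_t$, this is (4.1). If $\gamma_*<1$, Merton's optimal value bounds the first term above by $(1-\gamma_*)\lambda^2(T-t)/(2\gamma_*)$. Rearranging gives (4.2). ∎

### A.7 Proof of Theorem 4.2

*The negative cases.* A realizable strategy is an equilibrium of a model with $\gamma\equiv\gamma_0$. If $\gamma_0<1$, a large constant exposure on $[0,T-T^*)$ violates (4.2). If $\gamma_0=1$, then $\xi_t=1$, and (3.2) forces $a=\lambda$. If $\rho=0$, then $W=B^2$ has drift $(1-\gamma_0)a$ under the weight $\xi_t$, as in Step 2 of Appendix A.2. Then (3.2) forces $a=\lambda/\gamma_0$.

Now let $k=\gamma_0-1>0$. Changing the sign of $B^1$ if necessary, assume $\rho>0$. Steps 1–5 construct the strategy for $\gamma\equiv\gamma_0$. Step 6 treats all nearby maps $\gamma$ without changing the strategy.

*Step 1: blocks.* A *block from* $\tau$ consists of a strategy $a$ on $[\tau,T)$ and the terminal value $G$ of a factor of the form (3.5) started at $\tau$. A lottery at $\tau$ itself is allowed. Let $\mathbb Q$ have density proportional to $(X_T/X_\tau)^{-k}$. We require:

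- **(B1)** $a_t,f_t,g_t$ depend only on $t$ and on the outcomes of the block's lotteries revealed by time $t$.
- **(B2)** Under $\mathbb Q$, $G$ is standard normal. For $t\in[\tau,T)$, its $\mathbb Q$-law given $\mathcal F_t$ is Gaussian, with variance $\Sigma_t>0$.
- **(B3)** With $M_t=\mathbb E_tG-\mathbb E_t^{\mathbb Q}G$, the ratio $M_t/\Sigma_t$ is bounded below by a positive constant on compact subintervals of $[\tau,T)$, and

$$
\rho f_tM_t/\Sigma_t=\gamma_0a_t-\lambda . \tag{A.6}
$$

By (B2), $q_t^{-k}$ is proportional to a Gaussian density, so $\mathbb E_t[I_t^{-k}(G)]=M_t/\Sigma_t$. As $p=0$, equation (A.6) is the equilibrium condition (3.7). It is unchanged when the factor is shifted or multiplied by a positive constant. We call $\kappa=\mathbb E[G]>0$ the *strength* of the block.

For a first block, let $\tau_0=T-T_0$ and $a=a_*=\lambda/\gamma_\rho$, so that $F(a_*)=\rho^2a_*^2$. Apply Proposition 3.4 with $\gamma\equiv\gamma_0$, $\nu=F(a_*)/2$, $Y_{\tau_0}=0$ and $\bar m=\sqrt{h_{\tau_0}}$. The loadings (A.5) are then deterministic. The variable $G=Y_T+k\bar m$ defines a block with $\Sigma=S$ and $M=km$. Its strength is $k\rho a_*\sqrt{T_0/2}$.

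*Step 2: extending a block backward.* Take a block from $\tau$ with strength $\kappa$, and let $\tau'<\tau$. Choose bounded, right-continuous, $\mathbb H$-adapted $a,f,g$ on $[\tau',\tau)$ such that the integrals of $a$, $a^2$, $af$ and $f^2+g^2$ over this interval are deterministic. Put

$$
\Sigma_t=1+\int_t^\tau(f^2+g^2)\,du,\qquad M_t=\kappa+k\rho\int_t^\tau af\,du, \tag{A.7}
$$

$$
G'=\Sigma_{\tau'}^{-1/2}\Big(G+\int_{\tau'}^\tau f\,(dB^1+k\rho a\,du)+\int_{\tau'}^\tau g\,dB^3\Big).
$$

By (B1), the old block is independent of $\mathcal F_{\tau-}$. The density of the new measure $\mathbb Q$ is the old density times the stochastic exponential of $-k\int_{\tau'}^{\cdot}a\,dW$ at time $\tau$. On $[\tau',\tau)$, the processes $B^1+k\rho\int a\,du$ and $B^3$ are thus independent $\mathbb Q$-Brownian motions.

Hence $G'$ satisfies (B2), and (A.7) gives the conditional variance and mean gap of $\Sigma_{\tau'}^{1/2}G'$. If $M$ is bounded below by a positive constant and (A.6) holds on $[\tau',\tau)$, then (B3) holds as well. If moreover $a,f,g$ are deterministic there, we obtain a block from $\tau'$.

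*Step 3: an idle extension and a leveraged extension.* The *idle* extension has $a=\lambda/\gamma_0$ and $f=g=0$. Its strength is $\kappa$.

For the *leveraged* extension, define $w>0$ by $w^2(\tau-\tau')=\kappa^2/2$. Take $a=(\lambda+\rho w)/\gamma_0$, $g=0$ and $f=w\Sigma/M$. Then (A.6) holds, and (A.7) is an ordinary differential system to be solved backward from $\tau$. Along its solution, $M\ge\kappa$ and $d(1/\Sigma)/dt=w^2/M^2\le w^2/\kappa^2$. So $1\le\Sigma\le2$, the loading $f$ is bounded, and the solution exists on $[\tau',\tau]$. The resulting block has positive strength.

A constant exposure $a$ contributes $\frac{k\gamma_0}2(a-\lambda/\gamma_0)^2-\frac{k\lambda^2}{2\gamma_0}$ per unit of time to $\ln\mathbb E[(X_T/X_{\tau'})^{-k}]$. The expectation $\mathbb E[(X_T/X_{\tau'})^{-k}]$ is therefore larger for the leveraged extension than for the idle one by the factor

$$
e^{\theta\kappa^2/4},\qquad\theta=k\rho^2/\gamma_0>0 . \tag{A.8}
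$$

*Step 4: a lottery increases the strength.* Fix $\varpi\in(0,1)$ with $(1-\varpi)\sqrt{1+\theta/2}>1$. With $\Phi$ the standard normal distribution function, define $\beta$ by

$$
1-\Phi(\beta)=\frac{1-\varpi}{1-\varpi+\varpi e^{\theta\kappa^2/4}} .
$$

As $\kappa\to\infty$, we have $\beta>0$ and $\beta^2/\kappa^2\to\theta/2$.

At $\tau'$, reveal a new lottery $\zeta$. With probability $\varpi$ it is a standard normal variable conditioned to be at most $\beta$. Otherwise it is a standard normal variable conditioned to exceed $\beta$. Follow the leveraged extension if $\zeta\le\beta$ and the idle one otherwise. Let $G'$ be the terminal variable of the selected extension, and put

$$
G''=\frac{\kappa G'+\beta\zeta}{\sqrt{\kappa^2+\beta^2}} .
$$

By (A.8), the measure $\mathbb Q$ of the combined strategy gives $\{\zeta>\beta\}$ probability $1-\Phi(\beta)$. It does not change the law of $\zeta$ within either branch. So $\zeta$ is standard normal under $\mathbb Q$. Given $\zeta$, so is $G'$. Hence $G''$ is standard normal under $\mathbb Q$. From $\tau'$ on, $\zeta$ is known, and the remaining block properties are inherited from the selected extension.

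For $\beta>0$ we have $\mathbb E[G']\ge(1-\varpi)\kappa$ and $\mathbb E[\zeta]\ge(1-\varpi)\beta-1$. Therefore

$$
\mathbb E[G'']\ge(1-\varpi)\sqrt{\kappa^2+\beta^2}-1 .
$$

By the choice of $\varpi$, there is $\kappa^*$, depending only on $\theta$, such that the new strength is at least $\kappa+1$ whenever $\kappa\ge\kappa^*$. This does not depend on the length $\tau-\tau'$.

Choose $T_0$ so that the first block has strength at least $\kappa^*$. Set $T^*=T_0+2$ and $\tau_1=\tau_0-1$. Repeating this step on a sufficiently fine finite partition of $[\tau_1,\tau_0]$ gives blocks from $\tau_1$ of arbitrarily large strength.

*Step 5: attaching the prescribed strategy.* Let $a$ be given on $[0,\tau_1-1)=[0,T-T^*)$, and put $\Sigma_t=1+\tau_1-t$. We first continue $a$ to $[0,\tau_1)$ so that

$$
\int_0^{\tau_1}a\,du,\qquad\int_0^{\tau_1}a^2du,\qquad\int_0^{\tau_1}\Sigma\,a(\gamma_0a-\lambda)\,du\qquad\text{are deterministic.} \tag{A.9}
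$$

Divide $[\tau_1-1,\tau_1)$ into thirds. On the first third, use the constant exposure that brings the first integral to zero. On the other two, use $\sqrt{x_1}$ and $\sqrt{x_2}$ respectively, multiplied by the signs $+,-,-,+$ on successive quarters.

This sign pattern is orthogonal to affine functions of time. The last two thirds thus add $0$, $(x_1+x_2)/3$ and $\gamma_0(\bar\Sigma_1x_1+\bar\Sigma_2x_2)/3$ to the three integrals, where $\bar\Sigma_1\ne\bar\Sigma_2$ are the averages of $\Sigma$ on them. Solve the linear system for the $(x_1,x_2)$ that cancels the earlier contributions to the last two integrals. The solution is bounded and is known at $\tau_1-\frac23$. Adding a large constant to both components makes them positive and gives (A.9).

Now take a block from $\tau_1$ with strength $\kappa$, and define

$$
M_t=\Big(\kappa^2+2k\int_t^{\tau_1}\Sigma\,a(\gamma_0a-\lambda)\,du\Big)^{1/2},\qquad f=\frac{(\gamma_0a-\lambda)\Sigma}{\rho M},\qquad g=\sqrt{1-f^2}.
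$$

The strategy on $[0,\tau_1)$ does not depend on $\kappa$. For large $\kappa$ we therefore have $M\ge\kappa/2$ and $|f|\le1$. By (A.9), $M$ is adapted and $M_0$ is deterministic. Also $\dot M=-k\rho af$ and $f^2+g^2=1$. So (A.6) and (A.7) hold, and Step 2 applies.

We obtain a bounded strategy $a$ on $[0,T)$ extending the prescribed one, and a factor of the form (3.5) satisfying (G), (B2) and (B3). All its lotteries occur before $\tau_0$. Denote its loadings and tail integrals by $\hat f,\hat g,\hat m,\hat S$.

*Step 6: nonconstant risk aversion.* Let $\gamma$ be Borel with $|\gamma-\gamma_0|\le\varepsilon$. We keep the strategy and the jumps $\Xi_j$. We change the loadings so that (3.7) holds and the totals $m_0,S_0$ are preserved in every scenario. Constants in this step may depend on the construction so far, but not on $\gamma$ or $\varepsilon$.

In each of the finitely many scenarios, $\hat m_{\tau_0}$ and $\hat S_{\tau_0}$ are positive constants with $\hat m_{\tau_0}^2/\hat S_{\tau_0}=F(a_*)T_0/2$. For $t<\tau_0$, $y\in\mathbb R$ and $e=(e^1,e^2)$ in a small ball around zero, evaluate (3.6) with $(Y_t,S_t,m_t)$ replaced by $(y,\hat S_t-e^1,\hat m_t-e^2)$. Define

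$$
\bar\gamma_t(y,e)=\int\gamma(\bar y)\,q_t^0(\bar y)\,d\bar y,\qquad\bar I_t(y,e)=\int I_t^{1-\gamma(\bar y)}(\bar y)\,q_t^0(\bar y)\,d\bar y .
$$

The moments of $\bar y-y$ under $q_t^0$ are uniformly bounded. By (A.4), both functions are bounded and Lipschitz in $(y,e)$, uniformly in time and state. Again by (A.4), replacing $\gamma$ by $\gamma_0$ changes them by at most $C\varepsilon$.

For $\gamma\equiv\gamma_0$ and $e=0$, the function $\bar I_t$ does not depend on $y$. It equals the ratio in (B3), which is bounded below by a positive constant on $[0,\tau_0)$. For small $\varepsilon$ and a sufficiently small ball, the function

$$
f_t(y,e)=\frac{\bar\gamma_t(y,e)\,a_t-\lambda}{\rho\,\bar I_t(y,e)} \tag{A.10}
$$

is therefore bounded and Lipschitz, with $|f_t(y,e)-\hat f_t|\le C(\varepsilon+|e|)$.

On $[0,\tau_0]$, solve (3.5) with loadings $f_t(Y_t,e_t)$ and $\hat g_t$, jointly with

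$$
de^1=(f^2-\hat f^2)\,dt,\qquad de^2=\rho a(f-\hat f)\,dt,\qquad e_0=0 .
$$

Gronwall's inequality gives $|e_t|\le C\varepsilon$ pathwise up to the exit time from the ball. For small $\varepsilon$ there is no exit.

At $\tau_0$ the scenario is known. Put $\bar m=\hat m_{\tau_0}-e^2_{\tau_0}$ and $\bar S=\hat S_{\tau_0}-e^1_{\tau_0}$. Then

$$
\nu:=F(a_*)-\frac{\bar m^2}{\bar S\,T_0}=\frac{F(a_*)}2+O(\varepsilon).
$$

For small $\varepsilon$, Proposition 3.4 applies on $[\tau_0,T)$ with $\varepsilon_0=F(a_*)/4$. It gives loadings with $m_{\tau_0}=\bar m$ and $S_{\tau_0}=\bar S$ for which (3.7) holds on $[\tau_0,T)$.

The tail integrals of the resulting factor are $S_t=\hat S_t-e_t^1$ and $m_t=\hat m_t-e_t^2$ for $t\le\tau_0$. In particular, $S_0=\hat S_0$ and $m_0=\hat m_0$, so (G) holds. Consequently $\bar\gamma_t(Y_t,e_t)=\mathbb E_t[\Gamma]$ and $\bar I_t(Y_t,e_t)=\mathbb E_t[I_t^s(Y_T)]$. Thus (A.10) is exactly (3.7) on $[0,\tau_0)$.

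By Lemma 3.3, $a$ is an equilibrium, and $Y_T$ has the strictly positive conditional density $q_t^0$. Hence $a$ is realizable at $\gamma_0$. ∎
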